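# Optimal Tour Lengths on Random Power Law Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of an optimal traveling salesman tour on the random $(\alpha,\beta)$-power law graphs of Aiello, Chung and Lu, for fixed $\beta$ and $\alpha\to\infty$. Let $n$ be the number of vertices and $N=e^\alpha$. With high probability the optimum of the $(1,2)$-TSP is $n+\Theta(N)$ for $0<\beta\le1$, it is $2n-\Theta(N^{2/(\beta(3-\beta))})$ for $1<\beta<2$, and it is $2n-\Theta(N(\ln\alpha)^2/\alpha)$ for $\beta=2$. We find the exact constant in each case. For every $\beta>1$ we prove a central limit theorem with explicit centering and variance, and show that a linear time algorithm has additive error $O(n^{2/5})$ with high probability. For Graphic TSP on the largest component we obtain two-term asymptotics for all $\beta\le 2$ except $\beta=1$, where we obtain the leading term.

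## 1 Introduction

An undirected graph gives rise to two classical instances of the Traveling Salesman Problem (TSP). In the *$(1,2)$-TSP*, adjacent vertices have distance one and all other pairs have distance two. In the *Graphic TSP*, distances are lengths of shortest paths. Both problems are APX-hard [PY93, KS13].

In a *power law graph* (PLG), about $e^\alpha/i^\beta$ vertices have degree $i$. Gast, Hauptmann and Karpinski [GHK15] studied the approximability of both problems on such graphs. For random PLGs with $\beta>1$ they bounded the cost of an optimal $(1,2)$-tour from below, by counting the neighbors of degree 1 and 2 of each vertex. This led to constant expected approximation ratios, for example about $1.087$ at $\beta=1.5$.

We ask how long the optimal tour of a random PLG actually is. For $\beta>2$ the graph is sparse and locally a tree, and the leading term of the $(1,2)$-optimum can be derived from Salez's formula for 2-matchings [Sal11]. For $\beta\le2$ the average degree is unbounded and that theory does not apply. To our knowledge, no asymptotic formula was known in this range, and the fluctuations were not known for any $\beta$.

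**Our Results.** Fix $\beta$, let $N=e^\alpha\to\infty$, and let $n$ be the number of vertices. With high probability the optima are as follows, where Graphic TSP refers to the largest component.

| Exponent | $(1,2)$-TSP | Graphic TSP |
|---|---|---|
| $0<\beta<1$ | $n+(\frac12+o(1))N$ | $n+(1+o(1))N$ |
| $\beta=1$ | $n+(3-2\gamma+\ln\frac{\pi^2}{24}+o(1))N$ | $(1+o(1))n$ |
| $1<\beta<2$ | $2n-(c_\beta+o(1))N^{2/(\beta(3-\beta))}$ | the same |
| $\beta=2$ | $2n-(1+o(1))N(\ln\alpha)^2/\alpha$ | the same |

Here $\gamma$ is Euler's constant, so the coefficient at $\beta=1$ is $0.9569\ldots$, and

$$c_\beta=\frac{3-\beta}{2(\beta-1)}\,\bigl((3-\beta)\Gamma(2-\beta)\bigr)^{\frac{2}{3-\beta}}\left(\frac{2}{\zeta(2/\beta)}\right)^{\frac{\beta-1}{3-\beta}}.\tag{1}$$

The cost per vertex therefore jumps from 1 to 2 as $\beta$ passes 1. For $1<\beta\le2$ the graph has superlinearly many edges, yet a $(1,2)$-tour can use only $o(n)$ of them. At $\beta=1.5$ an optimal tour uses about $4.54\,N^{8/9}$. In this range every $(1,2)$-tour has ratio $1+o(1)$, and only the second term distinguishes good tours from bad ones.

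For every $\beta>1$ we also show that the $(1,2)$-optimum is asymptotically normal, with explicit centering and variance. A linear time algorithm has additive error of smaller order than the fluctuations. With high probability its ratio is $1+O(n^{-3/5})$, which improves all the ratios of [GHK15] for random PLGs.

**Organization of the Paper.** Section 2 outlines the method and Section 3 defines the model. Section 4 treats the $(1,2)$-TSP, with $\beta\ge1$ in Sections 4.1–4.4 and $\beta<1$ in Section 4.5. Section 5 treats the Graphic TSP.

## 2 The Method

An optimal $(1,2)$-tour corresponds to a largest system of disjoint paths. We build such a system by the leaf removal rule of Karp and Sipser [KS81], in a version for 2-matchings (cf. [Fri14]).

To analyze the rule we give the half-edges independent random labels, as in Kim's cut-off line algorithm [Kim06] and the work of Janson and Luczak on the $k$-core [JL07]. We use two cut-off lines, which move towards each other. The numbers that govern the algorithm are then exact differences of a vertex count and an edge count. The vertex counts are sums of independent variables. The edge counts are almost those of a random sample that is *independent of the graph*. This gives

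$$\text{size of a largest path system}+\text{an independent binomial variable}\approx\text{a sum of independent variables},$$

from which we read off the limit law. A monotonicity property of power laws ensures that the algorithm does not stop before the two lines have nearly met.

For $\beta<1$ we use a direct greedy construction. For the Graphic TSP we attach the paths to a small connected set of high degree vertices.

## 3 Preliminaries

**Definition** [ACL01]**.** Let $N=e^\alpha$ and $\Delta=\lfloor N^{1/\beta}\rfloor$. For $1\le i\le\Delta$, take $\lfloor N/i^\beta\rfloor$ vertices of degree $i$, omitting one vertex of degree 1 if the degree sum is odd. Give each vertex $v$ as many half-edges as its degree $d_v$. The *random PLG* $G=(V,E)$ is the multigraph defined by a uniformly random perfect matching of the half-edges.

Throughout, $\beta>0$ is fixed and implied constants may depend on it. We write *whp* for "with probability tending to 1 as $\alpha\to\infty$". The notation $\tilde O$ hides a fixed power of $\alpha$. The *volume* $\mathrm{vol}(V')$ of a vertex set is its degree sum, and $L=\mathrm{vol}(V)$. We have $L\ge\Delta^2/2$, $\ln L=O(\alpha)$ and

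$$n=\begin{cases}O(\Delta)&\beta<1,\\ N(\alpha+2\gamma-1)+O(\sqrt N)&\beta=1,\\ (1+o(1))\zeta(\beta)N&\beta>1,\end{cases}\qquad L\sim\begin{cases}\frac12\zeta(2/\beta)N^{2/\beta}&\beta<2,\\ \frac12\alpha N&\beta=2,\\ \zeta(\beta-1)N&\beta>2.\end{cases}\tag{2}$$

The value of $n$ at $\beta=1$ is Dirichlet's formula $\sum_i\lfloor x/i\rfloor=x\ln x+(2\gamma-1)x+O(\sqrt x)$. For $\beta<2$ the rounding affects the constant in $L$. To obtain it, write $L=\sum_{j\le N}\sum_{i\le(N/j)^{1/\beta}}i+O(1)$, divide by $N^{2/\beta}$, and use dominated convergence in $j$. The other estimates follow by direct summation.

A *linear forest* is a union of vertex-disjoint paths. Let $p(G)$ be the largest number of edges in a linear forest of $G$. Since $G$ has vertices of degree 1, the 1-edges of any tour form a linear forest. Conversely, every linear forest extends to a tour. Hence the $(1,2)$-optimum is

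$$\mathrm{OPT}_{12}=2n-p(G).\tag{3}$$

A *hub* is a vertex of degree at least $\Delta/2$. There are at least $\Delta/2$ hubs.

**Lemma 1.** *(a) Two given disjoint sets $V_1,V_2\subseteq V$ have no edge between them with probability at most $\exp(-\mathrm{vol}(V_1)\mathrm{vol}(V_2)/(2L))$.*

*(b) For $\beta\le2$, a given set of at least $\alpha^3$ hubs whp induces a connected subgraph.*

*Proof.* (a) Expose the partners of the half-edges of $V_1$ one at a time. This takes at least $\mathrm{vol}(V_1)/2$ exposures. Until $V_2$ is hit, each exposure hits it with probability at least $\mathrm{vol}(V_2)/L$.

(b) We have $L=O(\alpha\Delta^2)$. By (a), a cut of the set whose smaller side has $j$ vertices is empty with probability $e^{-\Omega(j\alpha^2)}$. There are at most $n^j=e^{O(j\alpha)}$ such cuts. ∎

## 4 (1,2)-TSP on Random Power Law Graphs

Karp and Sipser [KS81] used leaf removal to find the matching number of sparse Erdős–Rényi graphs. Salez [Sal11] found the limit of the normalized $b$-matching number for locally tree-like graphs with $O(n)$ edges. Liu, Csóka, Zhou and Pósfai [LCZP12] observed from fixed point equations that ordinary leaf removal leaves no core of linear size in pure power law graphs with $\beta>2$. Lemma 2(b) below gives a quantitative form of this phenomenon for 2-matchings. Central limit theorems are known for the matching number of sparse Erdős–Rényi graphs [GKSS24] and for maximum weight matchings with random weights and prescribed degrees [JLS26].

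### 4.1 A Fixed Point Equation

Let $\beta\ge1$. We work with a vertex set $W$ and a number $s>0$.

- For $\beta>1$, let $W=V$ and $s=\beta-1$.
- For $\beta=1$, let $s=\alpha^{-3}$. Let $W$ consist of all vertices of degree 1 and of $\lfloor N/i^{1+s}\rfloor$ fixed vertices of each degree $i\ge2$.

In both cases the number $z_i$ of vertices of degree $i$ in $W$ satisfies $Ni^{-1-s}-2\le z_i\le Ni^{-1-s}$ for all $i\ge1$. For $x\in[0,1]$ put

$$H(x)=\sum_{v\in W}\mathbb E\min\{2,\mathrm{Bin}(d_v,x)\},\qquad g(x)=\frac{H'(x)}{L}=\frac1L\sum_{v\in W}d_v\Pr[\mathrm{Bin}(d_v-1,x)\le1].$$

The function $g$ is continuous and non-increasing, with $g(0)>0$ and $g(1)<1$. So it has a unique fixed point $q\in(0,1)$. Define

$$K=Lq^2,\qquad \Lambda=H(q)-\frac K2=L\int_0^q(g(x)-x)\,dx.$$

Since $g\ge q$ on $[0,q]$, we have $K/2\le\Lambda\le2n$.

Let $T_1,T_2$ be the times of the first and second success in independent trials with success probability $x$. Put $\psi(x)=\frac NL\,\mathbb E[T_1^{-s}+T_2^{-s}]$ and $\psi(0)=0$.

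**Lemma 2.** *(a) For $0<x\le1$ we have $\psi(x)-\frac6{Lx}\le xg(x)\le\psi(x)$.*

*(b) For $0\le a<b\le1$ we have $\psi(b)-\psi(a)\ge\frac12(1-2^{-s})(1-\frac ab)\psi(b)$. In particular, $\psi$ is increasing.*

*Proof.* (a) We have $x\Pr[\mathrm{Bin}(i-1,x)\le1]=\Pr[T_1=i]+\Pr[T_2=i]$. Multiply by $iz_i$, sum over $i$, and use $\mathbb E[T_1+T_2]=3/x$.

(b) We may assume $a>0$. Obtain the trials for $a$ from those for $b$ by cancelling each success with probability $1-a/b$. Then $T_j(a)\ge T_j(b)$. If the first success is cancelled, then $T_1(a)\ge T_2(b)$. Hence

$$\psi(b)-\psi(a)\ge\frac NL\Bigl(1-\frac ab\Bigr)\mathbb E\bigl[T_1(b)^{-s}-T_2(b)^{-s}\bigr].$$

Write $T_2=T_1+T_1'$ with an independent copy $T_1'$ of $T_1$. Then $T_2\ge2\sqrt{T_1T_1'}$, so $\mathbb ET_2^{-s}\le2^{-s}(\mathbb ET_1^{-s/2})^2\le2^{-s}\mathbb ET_1^{-s}$. Finally, $\frac NL\mathbb ET_1(b)^{-s}\ge\psi(b)/2$. ∎

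**Lemma 3.** *The parameters have the following asymptotics.*

- *For $\beta=1$: $K\sim2N$ and $q^2\sim24/(\pi^2N)$.*
- *For $1<\beta<2$: $q\sim(AN/L)^{1/(3-\beta)}$, where $A=(3-\beta)\Gamma(2-\beta)$, and $\Lambda\sim\frac{3-\beta}{2(\beta-1)}K\sim c_\beta N^{2/(\beta(3-\beta))}$.*
- *For $\beta=2$: $q\sim2(\ln\alpha)/\alpha$ and $\Lambda\sim K/2\sim N(\ln\alpha)^2/\alpha$.*
- *For $\beta>2$: $q=\Omega(1)$ and $K=\Theta(N)$.*

*In all cases $K=\Omega(N^{8/9})$, $q=\Omega(K^{-1/2})$ and $1-q=\Omega(1)$.*

*Proof.* For $\beta>2$ we have $q\ge g(1)\ge z_1/L$ and $1-q=1-g(q)\ge3z_3q^2/L$, which suffices. For $\beta\le2$ we first estimate $\psi(x)$ as $x\to0$.

If $\beta=1$, Jensen's inequality gives $(x/2)^s\le\mathbb ET_j^{-s}\le1$. So $L\psi(x)\sim2N$ for $x\ge1/N$.

If $1<\beta<2$, let $\lambda=-\ln(1-x)$ and let $E_1,E_2$ be independent standard exponential variables. We may take $T_1=\lceil E_1/\lambda\rceil$ and $T_2=T_1+\lceil E_2/\lambda\rceil$. Hence $\mathbb ET_j^{-s}\le\Gamma(j-s)\lambda^s$, with asymptotic equality by dominated convergence. Since $\Gamma(1-s)+\Gamma(2-s)=A$, we get $L\psi(x)\sim ANx^{\beta-1}$.

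If $\beta=2$, then $\mathbb ET_1^{-1}=\frac{x}{1-x}\ln\frac1x$ and $\mathbb ET_2^{-1}\le\mathbb E(T_2-1)^{-1}=x$. So $L\psi(x)=Nx(\ln\frac1x+O(1))$.

In these three cases let $q_0$ be $\sqrt{2N/L}$, $(AN/L)^{1/(3-\beta)}$ and $2(\ln\alpha)/\alpha$, respectively. By (2), $Lq_0^3\to\infty$. Lemma 2(a) then gives $g(xq_0)/q_0\to x^{\beta-2}$ for every fixed $x>0$. As $g$ is monotone, $q\sim q_0$.

For $1<\beta\le2$, the ratio $g(xq_0)/q_0$ is dominated on $(0,2]$ by a multiple of $x^{\beta-2}$ (if $\beta<2$) or of $1+|\ln x|$ (if $\beta=2$). Therefore

$$\Lambda\sim K\int_0^1(x^{\beta-2}-x)\,dx=\frac{3-\beta}{2(\beta-1)}K.$$

The remaining statements follow by substituting (2). ∎

### 4.2 Leaf Removal with Random Labels

Each edge, together with its two half-edges, is *live*, *taken* or *discarded*. Initially all edges are live. A vertex is *full* if it lies outside $W$ or has two taken half-edges. A vertex of $W$ is *thin* if at most two of its half-edges are not discarded. Both properties persist once they hold, and a vertex with a live half-edge cannot have both.

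**Algorithm.** Repeat the following as long as possible.

1. *Discard step.* If there is a live half-edge $h$ at a full vertex, discard its edge.
2. *Take step.* Otherwise, if there is a live half-edge $h$ at a thin vertex, take its edge.

At the end, delete one edge from each cycle of taken edges. Concatenate the resulting paths and the remaining vertices into a tour.

We call $h$ the *chooser* of the step, and the other half of its edge the *partner*. The chooser is selected by a fixed rule that depends only on the earlier steps. With two queues the running time is $O(L)$.

Let $\tau$ be the number of steps. At time $k$, that is, after $k$ steps, there are $m_k=L-2k$ live half-edges. Let $F_k$ be the set of taken edges at that time. It is a *2-matching* of $G[W]$: all its degrees are at most 2, with loops counted twice.

**Lemma 4.** *For $k\le\tau$ we have $p(G[W])\le|F_k|+m_k/2$.*

*Proof.* We show by induction that some maximum 2-matching $F^*$ of $G[W]$ contains all taken edges and no discarded edge. A discard step preserves this.

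Suppose that $e=uv\notin F^*$ is taken, with the chooser at $v$. Since $v$ is thin, it has degree at most 2 in $F^*+e$. By maximality, $u\ne v$ and $u$ has degree 2 in $F^*$. As $u$ is not full, some edge of $F^*$ at $u$ is not taken. Replace that edge by $e$. ∎

For the next lemma only, we continue after time $\tau$ with discard steps, selected by a fixed rule, until no edge is live.

**Lemma 5.** *The graph $G$, labels $U_h$ of its half-edges, and a collection $\Pi$ of $L/2$ unordered pairs of numbers can be defined on one probability space so that the following hold.*

1. *The labels are independent of each other and uniform on $(0,1)$.*
2. *Among the live half-edges other than the chooser, the partner has the smallest label in a take step and the largest label in a discard step.*
3. *$\Pi$ is independent of $G$ and is distributed as $L/2$ independent pairs of independent uniform numbers. Its $L$ entries are the label values.*
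4. *Whp, for all intervals $I,I'$, the number of edges with one label in $I$ and the other in $I'$ differs by $O(\alpha^2)$ from the number of such pairs in $\Pi$.*

*Proof.* Start with independent labels, and create the matching by rule 2 while the algorithm runs. Let $r_k\in\{1,\dots,m_k\}$ be the position of the chooser at time $k$ among the live labels. Count from the bottom in a take step and from the top in a discard step.

The order of the labels determines the matching and the sequence $(r_k)$. Conversely, the matching determines all steps, and $(r_k)$ then determines the order. Since $L!=(L-1)!!\prod_km_k$, this correspondence is a bijection. Hence the matching is uniform, each $r_k$ is uniform, and the matching, the $r_k$ and the set of label values are mutually independent.

Let $r_k'=r_k$ if $r_k\ne1$. Otherwise choose $r_k'$ uniformly from $\{2,\dots,m_k\}$. Let $U'$ be the labelling determined by the same values, the same matching and the sequence $(r_k')$. Let $\Pi$ consist of the pairs of $U'$-labels of the edges. Under $U'$, every step pairs an extreme unused value with a uniformly chosen other unused value. So, given $G$ and the values, $\Pi$ is a uniform pairing of the values. This proves 3.

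Let $f$ be the number of $k$ with $r_k=1$. Then $\mathbb Ef=\sum_k1/m_k=O(\alpha)$, so whp $f\le\alpha^2$. Fix any threshold and call the values below it *low*. Call a half-edge a *mismatch* if it is low under exactly one of $U,U'$. Let $\ell,\ell'$ be the current numbers of low live half-edges under $U$ and $U'$. Initially $\ell=\ell'$.

If $r_k=r_k'$, each of the two half-edges of the step has the same position in both orders. It is a mismatch exactly when its position from the bottom lies in $(\min\{\ell,\ell'\},\max\{\ell,\ell'\}]$. Its removal then reduces $|\ell-\ell'|$ by one, and otherwise leaves this difference unchanged. Each of the other $f$ steps has at most two mismatches and increases $|\ell-\ell'|$ by at most two. So every threshold has at most $4f$ mismatches. Applying this to the endpoints of $I$ and $I'$ proves 4. ∎

For $0\le a<b\le1$ we define six counts that do not refer to the algorithm.

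- $S(a)=\sum_{v\in W}\min\{2,\text{number of labels}\le a\text{ at }v\}$.
- $X(a,b)$ is the number of labels in $(a,b)$ at vertices of $W$ that have at most two labels $<b$.
- $Y(a,b)$ is the number of labels in $(a,b)$ at vertices of $W$ that have at most one label $\le a$.
- $J(a)$ is the number of edges with both labels $\le a$.
- $Z(a,b)$ is the number of edges with one label $\le a$ and the other in $(a,b)$.
- $M(a,b)$ is twice the number of edges with both labels in $(a,b)$.

At time $k$, let $a_k$ be the label of the partner in the latest take step, or 0 if there was none. Let $b_k$ be the label of the partner in the latest discard step, or 1 if there was none. Let $P_k$ and $Q_k$ be the numbers of live half-edges at thin and at full vertices, respectively.

**Lemma 6.** *For $k\le\tau$, with all counts evaluated at $a=a_k$ and $b=b_k$,*

$$m_k=M,\qquad|F_k|=S-J,\qquad P_k=X-Z,\qquad m_k-Q_k=Y-Z.$$

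*Moreover, $Y$ counts every live half-edge at a vertex that is not full.*

*Proof.* By Lemma 5(2), taken partners have labels $\le a$, discarded partners have labels $\ge b$, and live labels lie in $(a,b)$. Hence $M=m_k$. Also, $J$ counts the taken choosers with label $\le a$, and $Z$ counts those with label in $(a,b)$. Finally, $|F_k|$ is the number of taken partners.

We check the remaining statements vertex by vertex. Vertices outside $W$ contribute nothing. For $v\in W$ there are three cases.

*No chooser lies at $v$.* Its taken, live and discarded half-edges are exactly those with labels $\le a$, in $(a,b)$ and $\ge b$, respectively. So $v$ is thin iff it has at most two labels $<b$, and it is not full iff it has at most one label $\le a$. The statements follow.

*The first chooser at $v$ was taken.* At that time $v$ was thin, so by the first case it has at most two labels $<b$. It stays thin, so it is never full while it has a live half-edge, and all its choosers are taken. Its labels $\le a$ belong to taken partners and to choosers counted by $J$, and $S$ counts all of them. Its labels in $(a,b)$ belong to live half-edges and to choosers counted by $Z$, and both $X$ and $Y$ count all of them.

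*The first chooser at $v$ was discarded.* At that time $v$ was full, so its two taken half-edges are partners, with labels $\le a$. It contributes 2 to $S$ and to $|F_k|$. It contributes nothing to $J$, $Z$, $X$, $Y$, $P_k$ or $m_k-Q_k$. ∎

### 4.3 Analysis of the Algorithm

Put $\varepsilon=K^{-1/3}$ and $\delta=K^{-3/10}$. For given $a<b$ write

$$w=b-a,\qquad\bar a=\max\{a,1/\Delta\},\qquad B=1+w/\bar a.$$

**Lemma 7.** *Whp the following holds for all $0\le a<b\le1$. Each count in the table equals $(1+O(\varepsilon))\mu+\tilde O(1/\varepsilon)$, except that for $Y$ the last term is $\tilde O(B/\varepsilon)$. Moreover, every vertex contributes $\tilde O(B)$ to $Y$.*

| Count | $M$ | $Z$ | $J(b)-J(a)$ | $S(b)-S(a)$ | $X$ | $Y$ |
|---|---|---|---|---|---|---|
| $\mu$ | $Lw^2$ | $Law$ | $L(b^2-a^2)/2$ | $H(b)-H(a)$ | $Lwg(b)$ | $Lwg(a)$ |

*Proof.* By Lemma 5(4) we may compute the three edge counts in $\Pi$. For fixed $a,b$, each count is then a sum of independent terms and has mean $\mu$. By Bernstein's inequality, such a sum with terms in $[0,c]$ differs from its mean by more than $\varepsilon\mu+c\alpha^2/\varepsilon$ with probability at most $2e^{-\alpha^2}$. Except for $Y$, we can take $c=2$.

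We claim that a vertex $v$ contributes more than $8\alpha^2B$ to $Y$ with probability $e^{-\Omega(\alpha^2)}$. If $d_v\bar a\le\alpha^2$, its contribution is at most a $\mathrm{Bin}(d_v,w)$ variable, whose mean is at most $\alpha^2B$. Otherwise $\bar a=a$, and a nonzero contribution requires a binomial variable of mean $d_va>\alpha^2$ to be at most 1. In both cases Chernoff's bounds give the claim. So we may truncate the terms of $Y$ at $c=8\alpha^2B$, which changes the mean by $o(1)$.

A union bound now covers all $a,b$ that are multiples of $L^{-3}$. Whp no two labels are within $2L^{-3}$ of each other. Then the lemma is trivial for $w\le2L^{-3}$. For larger $w$, we can move $a$ and $b$ to neighboring multiples of $L^{-3}$ without changing the count in question. Since $|g'|\le\Delta\le L$, this changes $\mu$ by $o(1)$. It changes $B$ by a bounded factor. ∎

Let $t$ be the least $k$ with $m_k\le\delta^2K=K^{2/5}$.

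**Lemma 8.** *If the conclusion of Lemma 7 holds and $\alpha$ is large, then $\tau>t$ and*

$$|F_t|=S(q)-J(q)+O(K^{2/5}).$$

*Proof.* Let $k\le\min\{t,\tau\}$, $a=a_k$ and $b=b_k$. Since $m_k\ge K^{2/5}-2$, Lemmas 6 and 7 give

$$m_k\sim Lw^2,\qquad w\ge\delta q/2.\tag{4}$$

Put $\xi=\varepsilon\delta q^2/w$, so that $\xi\le2\varepsilon q$. We have $1/(\varepsilon Lw)=K^{-1/30}\xi$, so $\xi$ absorbs the factors hidden in $\tilde O$. Lemmas 6 and 7 therefore give

$$\frac{P_k}{Lw}=(1+O(\varepsilon))\,g(b)-(1+O(\varepsilon))\,a+O(\xi),\tag{5}$$

$$\frac{Q_k}{Lw}=(1+O(\varepsilon))\,b-(1+O(\varepsilon))\,g(a)+O(B\xi).\tag{6}$$

If $a>q$, then $g(b)\le q$, and (5) with $P_k\ge0$ gives $a\le q+O(\varepsilon q)$. Together with (4), this shows that in every case

$$a\le q+O(\varepsilon q),\qquad b\le5w/\delta,\qquad\xi\le5\varepsilon q^2/b.\tag{7}$$

*The algorithm does not stop at time $k$.* Suppose that $P_k=Q_k=0$. If $b<q/2$, then $g(b)\ge q$, and (5) gives $a\ge q-O(\varepsilon q)>b$, which is impossible. So $b\ge q/2$, and

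$$\psi(b)\ge\psi(q/2)\ge\tfrac q2\,g(q/2)\ge q^2/2.$$

By Lemma 3, $6/(Lb)\le12q^2/(Kq)=O(\varepsilon q^2)$. Multiply (5) by $b$ and use (7) and Lemma 2(a). This yields

$$\psi(b)=(1+O(\varepsilon))\,ab.$$

In particular $ab\ge q^2/3$. As $B\le b/a$, it follows from (7) that $B\xi\le5\varepsilon q^2/a\le15\varepsilon b$. Now (6) gives $b=(1+O(\varepsilon))g(a)$. Consequently

$$\psi(b)=(1+O(\varepsilon))\,ag(a)\le(1+O(\varepsilon))\,\psi(a).$$

On the other hand, Lemma 2(b) and (7) give $\psi(b)-\psi(a)=\Omega(\alpha^{-3}\delta)\psi(b)$. Since $\delta/\varepsilon=K^{1/30}$, this is a contradiction. Hence $\tau>t$.

*The state at time $t$.* Now let $k=t$, so that $w\sim\delta q$. Since $B\le1+\Delta w$ and $\Delta q\le\sqrt{2K}$, we have

$$B\xi\le2\varepsilon q+\varepsilon\delta q\sqrt{2K}=o(q).$$

So (6) and $Q_t\ge0$ give $g(a)\le a+o(q)$. If $a\le q$, then $g(a)\ge q$, and hence $a\ge q-o(q)$. With (7) we conclude that $a\sim q$, and therefore $B=O(1)$.

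Using $P_t,Q_t\ge0$ once more, we obtain

$$a-O(\varepsilon q)\le g(b)\le g(a)\le a+O(\delta q).$$

The function $g(x)-x$ has slope at most $-1$ and vanishes at $q$. Thus $|a-q|=O(\delta q)$, and $|g(x)-x|=O(\delta q)$ for $x$ between $a$ and $q$. By Lemma 7,

$$\bigl(S(a)-J(a)\bigr)-\bigl(S(q)-J(q)\bigr)=L\int_q^a(g(x)-x)\,dx+O(\varepsilon\delta K)+\tilde O(1/\varepsilon)=O(\delta^2K).$$

Since $|F_t|=S(a)-J(a)$, the lemma follows. ∎

**Lemma 9.** *Whp $F_t$ contains at most $K^{2/5}$ cycles, including loops and double edges.*

*Proof.* For $k<\min\{t,\tau\}$, let $\pi_k$ be the probability that the next step closes a cycle of taken edges, conditioned on the earlier steps but not on the labels. Under this conditioning the partner is uniform among $m_k-1$ half-edges.

In a take step, the chooser lies at an end of a possibly trivial path of $F_k$. A cycle arises only if the partner lies at the other end, and that vertex is not full. Suppose that the conclusion of Lemma 7 holds. By the last statement of Lemma 6, we then have $\pi_k=\tilde O(B/m_k)$.

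The steps with $w\le\bar a$ contribute $\tilde O(\sum_k1/m_k)=\tilde O(1)$ to $\sum_k\pi_k$. For the other take steps, (4) gives $\pi_k=\tilde O(1/(L\bar aw))$. Divide these steps into $O(\alpha^2)$ classes, according to the powers of two $x,y$ with $x/2<\bar a\le x$ and $y/2<w\le y$. Here $x\le\min\{y,\frac12\}$.

In one class, every step except the last takes an edge with partner label at most $x$ and chooser label less than $2y$. So the number of steps in the class is at most

$$1+J(x)+Z(x,\min\{1,2y\})=O(Lxy)+\tilde O(1/\varepsilon).$$

By (4), $Lxy\ge L\delta q/(2\Delta)\ge\delta\sqrt K/3\ge1$. Therefore whp $\sum_k\pi_k=\tilde O(K^{1/3})\le K^{0.35}$.

The expected number of cycles closed in steps with $\pi_0+\dots+\pi_k\le K^{0.35}$ is at most $K^{0.35}$. Markov's inequality completes the proof. ∎

Let $J_\Pi$ be the number of pairs in $\Pi$ with both entries at most $q$. It has law $\mathrm{Bin}(L/2,q^2)$ and is independent of $G$. Steps after time $t$ cannot decrease the number of taken edges minus the number of their cycles. So Lemmas 4, 5, 8 and 9 give the following.

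**Corollary.** *For $\beta\ge1$, whp*

$$p(G[W])+J_\Pi=S(q)+O(K^{2/5}),\tag{8}$$

*and the algorithm finds a linear forest with at least $p(G[W])-O(K^{2/5})$ edges.*

### 4.4 Resulting Tour Lengths

We have $\mathbb ES(q)-\mathbb EJ_\Pi=\Lambda$. Define

$$\sigma^2=\operatorname{Var}S(q)-\operatorname{Var}J_\Pi=\sum_{v\in W}\operatorname{Var}\min\{2,\mathrm{Bin}(d_v,q)\}-\frac K2(1-q^2).\tag{9}$$

**Lemma 10.** *For $\beta\ge1$ we have $\operatorname{Var}S(q)\le K$ and $\sigma^2=\Theta(K)$.*

*Proof.* Let $\phi$ be a function of independent Bernoulli$(q)$ variables $\omega_i$, and let $D_i\phi=\phi|_{\omega_i=1}-\phi|_{\omega_i=0}$. Obtain $\omega^u$ by resampling each coordinate independently with probability $u$. We use the standard identity

$$\operatorname{Var}\phi=\int_0^1q(1-q)\sum_i\mathbb E[D_i\phi(\omega)\,D_i\phi(\omega^u)]\,du.$$

Indeed, in the orthonormal product basis the integrand is $\sum_{I\neq\emptyset}|I|(1-u)^{|I|-1}\hat\phi(I)^2$.

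For $\phi=\min\{2,\sum_i\omega_i\}$, the function $D_i\phi$ indicates that at most one other coordinate is 1. A coordinate is 1 in at least one of $\omega,\omega^u$ with probability $q+uq(1-q)$. Summing over $W$ gives

$$L\int_q^{q(2-q)}g(x)\,dx\le\operatorname{Var}S(q)\le q(1-q)Lg(q)\le K.$$

For $x\ge q$, Lemmas 2 and 3 give $xg(x)\ge\psi(q)-6/(Lq)\ge(1-o(1))q^2$. With $r=1-q$ it follows that

$$\frac{\sigma^2}K\ge\ln(1+r)-r+\frac{r^2}2-o(1)=\int_0^r\frac{u^2}{1+u}\,du-o(1).$$

This is $\Omega(1)$, because $r=\Omega(1)$. ∎

**Resulting Limit Law for $\beta>1$.** Here $W=V$. By (8) and Lemma 10, whp

$$(p(G)-\Lambda)+(J_\Pi-\mathbb EJ_\Pi)=(S(q)-\mathbb ES(q))+o(\sigma).$$

The two terms on the left are independent. Both $J_\Pi$ and $S(q)$ are sums of independent bounded variables with total variance $O(\sigma^2)$, and $\sigma\to\infty$. Taking characteristic functions, we get for every real $u$

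$$\mathbb Ee^{iu(p(G)-\Lambda)/\sigma}\cdot e^{-u^2\operatorname{Var}J_\Pi/(2\sigma^2)}=e^{-u^2\operatorname{Var}S(q)/(2\sigma^2)}+o(1).$$

The second factor on the left is bounded away from zero, so the first tends to $e^{-u^2/2}$. With (3) and the Corollary, this proves our main theorem.

**Theorem 11.** *Fix $\beta>1$, and let $K$, $\Lambda$ and $\sigma$ be as in Section 4.1 and (9). For the random PLG,*

$$\frac{\mathrm{OPT}_{12}-(2n-\Lambda)}{\sigma}$$

*converges in distribution to a standard normal variable. The linear time algorithm of Section 4.2 whp returns a tour of cost $\mathrm{OPT}_{12}+O(K^{2/5})$. In particular, its approximation ratio is whp $1+O(n^{-3/5})$.*

**Resulting Tour Length for $1<\beta\le2$.** Since $\sigma=O(\sqrt\Lambda)$, whp $p(G)\sim\Lambda$. Lemma 3 gives the value of $\Lambda$.

**Theorem 12.** *Let $c_\beta$ be as in (1). For the random PLG, whp*

$$\mathrm{OPT}_{12}=\begin{cases}2n-(c_\beta+o(1))\,N^{2/(\beta(3-\beta))}&\text{if }1<\beta<2,\\ 2n-(1+o(1))\,N(\ln\alpha)^2/\alpha&\text{if }\beta=2.\end{cases}$$

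**Resulting Tour Length for $\beta=1$.** We have $|W|\ge\sum_i\lfloor N^{1-s}/i\rfloor-1$ and $N^{1-s}=Ne^{-1/\alpha^2}$. By Dirichlet's formula, $|V\setminus W|=O(N/\alpha)$. Replacing $W$ by $V$ therefore changes both $p(G[W])$ and the sum defining $H(q)$ by $o(N)$. By (8), Lemma 10 and Chebyshev's inequality, whp $p(G)=\Lambda+o(N)$.

For every $i\ge1$ there are $N/i+O(1)$ vertices of degree $i$, and $1/q=O(\sqrt N)$. Hence

$$2n-H(q)=\sum_{i\ge1}\Bigl(\frac Ni+O(1)\Bigr)\bigl(2(1-q)^i+iq(1-q)^{i-1}\bigr)+o(N)=N\Bigl(\ln\frac1{q^2}+1\Bigr)+o(N).$$

By Lemma 3, $K/2\sim N$ and $\ln(1/q^2)=\alpha+\ln(\pi^2/24)+o(1)$. So

$$2n-\Lambda=N\bigl(\alpha+2+\ln(\pi^2/24)+o(1)\bigr).$$

Comparing this with the value of $n$ in (2) gives the next result.

**Theorem 13.** *For the random PLG with $\beta=1$, whp*

$$\mathrm{OPT}_{12}=n+\Bigl(3-2\gamma+\ln\frac{\pi^2}{24}+o(1)\Bigr)N.$$

### 4.5 The Case of Small Exponents

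Let $0<\beta<1$. A path contains at most two vertices of degree 1, so $n-p(G)\ge N/2-1$. This is the basic lower bound used in [GHK15]. We show that it is asymptotically tight.

Put $\theta=N^{-1/4}$. Call a vertex *large* if its degree is at least $\theta\Delta$, and *small* otherwise. There are $O(\theta^{1-\beta}\Delta)$ small vertices. For use in Section 5, set aside a fixed set $R$ of $\lceil\alpha^2/\theta\rceil$ hubs.

Let $\ell\ge3$ be a constant. At each small vertex $v$, fix $\min\{d_v,\ell\}$ half-edges, called *probes*. Expose their partners one at a time, skipping probes that are already matched. An exposure *succeeds* if it reaches a large vertex outside $R$ that no earlier exposure has reached.

Since $L=\Theta(\Delta^2)$, each exposure fails with conditional probability at most

$$\rho=O(\theta^{1-\beta}+|R|/\Delta)=N^{-\Omega(1)}.$$

The exponent does not depend on $\ell$, so we can choose $\ell$ with $n\rho^{\ell-1}=o(1)$.

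Call a small vertex $v$ *served* if at least $\min\{2,d_v\}$ of its probes succeed. An unserved vertex is of one of three kinds.

- One of its probes is matched to a probe. The expected number of such vertices is $O(n^2/L)=O(1)$.
- It has degree less than $\ell$ and at least one failure. The expected number is $O(N\rho)$.
- It has $\ell$ probes and at least $\ell-1$ failures. The expected number is $O(n\rho^{\ell-1})$.

So whp only $o(N)$ small vertices are unserved.

Join each served vertex $v$ to $\min\{2,d_v\}$ of the vertices reached by its successful probes. Regard every other large vertex outside $R$ as a trivial path. These paths are disjoint, and each of their ends is large or has degree 1. As long as two different paths have adjacent large ends, merge them.

Let $\kappa=\lceil\alpha^2/\theta^2\rceil=o(N)$. By Lemma 1(a), the probability that some two disjoint sets of $\kappa$ large vertices have no edge between them is at most $n^{2\kappa}e^{-\Omega(\kappa\alpha^2)}=o(1)$. So whp fewer than $2\kappa$ of the final paths have a large end. Each other path has two ends of degree 1, so there are at most $N/2$ of those. Adding $R$ and the unserved vertices as trivial paths gives $n-p(G)\le N/2+o(N)$. By (3) we have proved the following.

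**Theorem 14.** *For the random PLG with fixed $0<\beta<1$, whp $\mathrm{OPT}_{12}=n+(\frac12+o(1))N$.*

## 5 Graphic TSP on Random Power Law Graphs

Let $C$ be the largest component of $G$, and let $\mathrm{OPT}_{\mathrm{gr}}$ be the length of a shortest closed walk through all vertices of $C$. For independent degrees of infinite mean, it is known that typical vertices are joined by very short paths through the vertices of highest degree [HHZ04]. We use the same effect, attaching paths as ears in the spirit of [SV14].

**Lemma 15.** *Let $R$ induce a connected subgraph of $G$, and let $C_R$ be the component containing it. Let $F$ be a linear forest in $G-R$ such that both ends of every nontrivial path have a neighbor in $R$. Then $C_R$ has a spanning closed walk of length at most $2|C_R|-|E(F)|$.*

*Proof.* Take each nontrivial path together with an edge from each of its ends to $R$. For a path with $j$ vertices this uses $2j-(j-1)$ edges. Add a spanning tree of $G[R]$. All vertices of odd degree now lie in $R$, so doubling a suitable set of tree edges makes all degrees even. This uses at most $2|R|$ edges inside $R$.

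Attach the remaining vertices of $C_R$ one after another by doubled edges. The resulting multigraph is connected and Eulerian, and it has at most $2|C_R|-|E(F)|$ edges. ∎

**The Case $1<\beta\le2$.** Let $R$ be the set of vertices of degree at least $\alpha^3/q$. Since $\Delta q=\Omega(\sqrt{K/\alpha})$, it contains all hubs. The hubs have volume $\Omega(L/\alpha)$. By Lemma 1, whp they induce a connected subgraph and every other vertex of $R$ is adjacent to a hub. So $G[R]$ is connected.

Lemma 3 gives $\Lambda=\Omega(Nq^{\beta-1})$, and therefore $|R|=O(N(q/\alpha^3)^{\beta-1})=o(\Lambda)$.

Let $R'$ be the set of vertices outside $R$ with no neighbor in $R$. Looking at one half-edge of each vertex shows that $\mathbb E|R'|\le n\,\mathrm{vol}(V\setminus R)/(L-1)$.

- For $\beta<2$ we have $\mathrm{vol}(V\setminus R)=O(N(\alpha^3/q)^{2-\beta})=O(\alpha^3Lq)$. So $\mathbb E|R'|=O(\alpha^3Nq)=o(\Lambda)$.
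- For $\beta=2$ we have $\mathrm{vol}(V\setminus R)=O(N\ln\alpha)$. So $\mathbb E|R'|=O(N(\ln\alpha)/\alpha)=o(\Lambda)$.

Hence whp $|R'|=o(\Lambda)$, $C=C_R$ and $|C|=n-o(\Lambda)$. Delete $R\cup R'$ from a largest linear forest and apply Lemma 15. This gives $\mathrm{OPT}_{\mathrm{gr}}\le2n-p(G)+o(\Lambda)$.

Conversely, a tour of $C$ in the shortest path metric has at most $p(G)+1$ steps of length one. So $\mathrm{OPT}_{\mathrm{gr}}\ge2|C|-p(G)-1$. Altogether, whp $\mathrm{OPT}_{\mathrm{gr}}=\mathrm{OPT}_{12}+o(\Lambda)$.

**The Case $\beta=1$.** Let $R$ be the set of all hubs. Then $|R|=O(N)=o(n)$ and $\mathrm{vol}(R)=\Omega(L)$, and whp $G[R]$ is connected. By Lemma 1(a), a vertex of degree $i$ outside $R$ has no neighbor in $R$ with probability $e^{-\Omega(i)}$. So $\mathbb E|R'|=O(N)$, and whp $|C|=n-o(n)$. As before, $|C|\le\mathrm{OPT}_{\mathrm{gr}}\le2n-p(G)+o(n)$. By Theorem 13, both bounds are $(1+o(1))n$.

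**The Case $\beta<1$.** Take the set $R$ of Section 4.5. By Lemma 1, whp $G[R]$ is connected and every other large vertex has a neighbor in $R$. So $C=C_R$ contains all large and all served vertices.

Repeat the merging of Section 4.5 without the vertices of degree 1. All ends are now large, so fewer than $2\kappa$ paths remain. They cover all but $N+o(N)$ vertices. Lemma 15 gives $\mathrm{OPT}_{\mathrm{gr}}\le n+N+o(N)$.

For the lower bound, $C$ has $n-o(N)$ vertices, of which $N-o(N)$ have degree 1. A spanning closed walk uses each pendant edge at least twice. Deleting these traversals leaves a closed walk through all other vertices of $C$. Hence $\mathrm{OPT}_{\mathrm{gr}}\ge n+N-o(N)$.

The three cases give the following result.

**Theorem 16.** *For the largest component of the random PLG with fixed $0<\beta\le2$, whp*

$$\mathrm{OPT}_{\mathrm{gr}}=\begin{cases}n+(1+o(1))N&\text{if }0<\beta<1,\\ (1+o(1))n&\text{if }\beta=1,\\ 2n-(c_\beta+o(1))\,N^{2/(\beta(3-\beta))}&\text{if }1<\beta<2,\\ 2n-(1+o(1))\,N(\ln\alpha)^2/\alpha&\text{if }\beta=2.\end{cases}$$

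## 6 Further Research

At $\beta=1$ we have determined neither the second term of the graphic optimum nor the fluctuations of the $(1,2)$-optimum. For the latter, passing from $V$ to $W$ loses too much. Our results concern the random matching model of [ACL01], in which loops and parallel edges may be erased without changing either optimum. We do not know whether the same constants hold for a uniformly random *simple* graph with the prescribed degrees when $1<\beta<2$.
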